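\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}{Assumptions}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Xt}{\widetilde X}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\Zt}{\widetilde Z}
\newcommand{\Rs}{\mathsf R}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inti}{\int_{t_i}^{t_{i+1}}}
\numberwithin{equation}{section}

\begin{document}

\title{Deep Backward Schemes for the Kolmogorov Equation in a Hilbert Space: When Does Every Basis Work?}
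\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the deep backward scheme of Castro \cite{Castro} for semilinear Kolmogorov equations in a Hilbert space. Its networks read the first $d$ coordinates of the state in an orthonormal basis, and the known error bound can diverge when the number $N$ of time steps grows with $d$ fixed. We ask whether $N$ and $d$ may be refined independently, and whether the basis matters. For Lipschitz data and mild solutions, we prove convergence with no relation between $N$ and $d$ when the basis spans a core of the adjoint generator. Under an inequality of Kipnis--Varadhan type the same holds for every basis. For stationary Ornstein--Uhlenbeck processes this inequality is also necessary. In particular, every basis works for the heat equation with space-time white noise, while some bases can fail when the noise is a single Brownian motion. We also give an equation for which, in the sine basis, the total training loss tends to zero and the networks converge to the wrong function.
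\end{abstract}

\tableofcontents

\section{Introduction}

Fix $T>0$ and separable real Hilbert spaces $H,U$, with $\dim H=\infty$. The object of this article is the semilinear Kolmogorov equation
\begin{equation}\label{eq:pde}
\partial_tu+\mathcal Lu+\psi(t,x,u,B^*\nabla u)=0\quad\text{on }[0,T)\times H,\qquad u(T,\cdot)=\phi .
\end{equation}
Here $\mathcal L$ is the generator of the first equation in the system
\begin{align}
dX_t&=(AX_t+F(t,X_t))\,dt+B(t,X_t)\,dW_t,\label{eq:fw}\\
Y_t&=\phi(X_T)+\int_t^T\psi(s,X_s,Y_s,Z_s)\,ds-\int_t^T\ip{Z_s}{dW_s},\label{eq:bw}
\end{align}
$A$ generates a $C_0$-semigroup $S$ on $H$, and $W$ is a cylindrical Wiener process on $U$. As in Fuhrman and Tessitore \cite{FT}, equation \eqref{eq:pde} is understood through the relation $Y_t=u(t,X_t)$.

\medskip

Castro \cite{Castro} extended to this setting the deep backward scheme of Hur\'e, Pham and Warin \cite{HPW}. At each of $N$ time steps, two DeepOnets are fitted to the output of the previous step. These networks see a state $x$ only through $\ip{x}{e_1},\dots,\ip{x}{e_d}$, where $(e_k)$ is an arbitrary orthonormal basis of $H$. Assuming that $u$ is classical and that $X$ is a strong solution, \cite[Theorem 6.1]{Castro} bounds the error by an expression containing $N$ times the sum of the $N$ best approximation errors. This gives consistency if the networks, and with them $d$, are enlarged before the grid is refined. With $d$ fixed, the bound can tend to infinity with $N$, even for linear data.

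\medskip

The scheme does discard the coordinates beyond $d$ at every step, and it does so more often on a finer grid. We therefore ask whether it converges when $N$ and $d$ tend to infinity independently. If it does so for all Lipschitz data, we call the basis \textbf{reliable}. Universal approximation holds in every basis, so it cannot distinguish between them.

\medskip

We give three answers. Theorem \ref{MT1} bounds the error in terms of the distance between $X$ and a process whose unobserved coordinates are redrawn at every grid point. In a basis of eigenvectors of $A^*$, this distance is controlled by a single truncation error, uniformly in $N$. A basis is reliable whenever its span contains a core of $A^*$. Every basis is reliable if $X$ is a strong solution, or if $X$ satisfies a covariance inequality (KV), which holds for reaction-diffusion equations with additive space-time white noise. No classical solution of \eqref{eq:pde} is needed.

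Theorem \ref{MT2} shows that (KV) is the exact condition in the basic Gaussian models. For a stationary Ornstein--Uhlenbeck process with injective covariance $\Sigma$,
\[
\text{every basis is reliable}\iff \|A\Sigma b\|^2\le C\big(\ip{\Sigma b}{b}+\|B^*b\|^2\big)\ \text{ for some $C$ and all }b\in H.
\]
For the damped wave equation on an interval with noise eigenvalues $k^{-\alpha}$, $\alpha>1$, this means $\alpha\ge2$. The condition can fail for the heat equation. Finally, Theorem \ref{MT3} computes the wrong limit in an example with the sine basis, trace class noise and a deterministic initial state.

\medskip

The accumulation of regression errors is a known weakness of one-step schemes. Bender and Denk \cite{BD} and Gobet and Turkedjiev \cite{GT} address it by passing to multistep algorithms. For the neural multistep scheme in finite dimension, Germain, Pham and Warin \cite{GPW} remove the outer factor $N$, while the sum of $N$ approximation errors remains. We keep the one-step algorithm and determine when the truncation errors really accumulate. In Hilbert spaces, Cohen, de Feo, Hebner and Sirignano \cite{CFHS} recently used the same architecture to minimize the residual of the PDE. They prove approximation theorems for classical solutions, and they point out that the strong solution hypothesis of \cite{Castro} is restrictive. To our knowledge, independent refinement in the backward scheme has not been studied.

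\medskip

Several ideas below come from elsewhere. Redrawing the hidden part of a state at grid points is the concatenation used by Brunick and Shreve \cite{BS} to extend Gy\"ongy's mimicking theorem \cite{Gy}. Lemma \ref{lem:KV} adapts to the redrawn process the $H^{-1}$ variance bound of Kipnis and Varadhan \cite{KV}; see also \cite[Chapter 2]{KLO}. Legoll, Leli\`evre and Olla \cite{LLO} used a bound of that kind to compare a reversible diffusion in $\R^n$ with its effective dynamics, under a conditional Poincar\'e inequality. Core conditions are customary in the Galerkin approximation of semigroups. Fischer, Burgarth and Lonigro \cite{FBL} showed that truncated quantum Hamiltonians can converge to a Friedrichs extension other than the intended operator. Theorem \ref{MT3} combines that mechanism with a limit of quantum Zeno type \cite{FP}. Our contribution is the reduction of the nonlinear scheme to the redrawn process, the convergence of that process uniformly in $N$, and the necessary and sufficient condition.

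\medskip

\noindent\textbf{Organization of this paper.} Section \ref{sec:pre} fixes notation. Section \ref{sec:system} contains the hypotheses and verifies them in examples. Section \ref{sec:scheme} defines the scheme and the resampled process, whose convergence is proved in Section \ref{sec:conv}. The three theorems are stated and proved in Section \ref{sec:main}.

\section{Preliminaries}\label{sec:pre}

\textbf{Bases.} Given an orthonormal basis $(e_k)$ of $H$, let $E_d$ be the span of $e_1,\dots,e_d$, let $P_d$ be the orthogonal projection onto $E_d$, and let $P_d^\perp=I-P_d$. An orthonormal basis of $U$ is fixed throughout. Its first $m$ vectors span $U_m$, with orthogonal projection $\Pi_m$. If $m\ge\dim U$, then $U_m=U$.

\medskip

\noindent\textbf{Operators and functions.} The Hilbert--Schmidt norm is $\|\cdot\|_{\HS}$. Domains such as $\D(A^*)$ carry the graph norm, and a core is a subspace that is dense for this norm. As in \cite{FT}, $\mathcal G^1$ is the class of continuous, G\^ateaux differentiable maps with strongly continuous derivative.

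\medskip

\noindent\textbf{Stochastic processes.} The initial state $X_0$ is independent of $W$, and $(\mathcal F_t)$ is the augmented filtration generated by both. We write $\|\cdot\|_2$ for the $L^2(\Omega)$ norm of scalar or vector random variables. The $Q$-Wiener process on $V$ used in \cite{Castro} corresponds to $U=Q^{1/2}V$. The grid is $t_i=ih$ with $h=T/N$, and $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. Constants $C$ never depend on $N,d,m$ or the networks.

\section{The Forward-Backward System}\label{sec:system}

\subsection{Assumptions and known facts}

\begin{assumptions}\label{ass}
The variable $X_0$ has moments of all orders. The map $F:[0,T]\times H\to H$ is Borel, and $B:[0,T]\times H\to L(U,H)$ is Borel when applied to any fixed vector. There are $K>0$ and $\gamma\in[0,\frac12)$ such that, for $s\in(0,T]$ and all values of the other variables,
\begin{gather*}
\|F(t,x)\|+\|B(t,x)\|_{L(U,H)}+s^\gamma\|S(s)B(t,x)\|_{\HS}\le K(1+\|x\|),\\
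\|F(t,x)-F(t,x')\|+s^\gamma\|S(s)(B(t,x)-B(t,x'))\|_{\HS}+|\phi(x)-\phi(x')|\le K\|x-x'\|,\\
|\psi(t,x,y,z)-\psi(t',x',y',z')|\le K\big(|t-t'|^{1/2}+\|x-x'\|+|y-y'|+\|z-z'\|_U\big).
\end{gather*}
\end{assumptions}

We use the following standard facts; see \cite[Sections 3 and 4]{FT} and \cite{DZ}. Equation \eqref{eq:fw} has a unique mild solution. It is a continuous Markov process with $\E\sup_t\|X_t\|^2<\infty$, and it depends on its initial value in a Lipschitz way in $L^2$. For $b\in C^1([0,T];\D(A^*))$ it satisfies
\begin{equation}\label{eq:weak}
d\ip{X_t}{b(t)}=\big(\ip{X_t}{b'(t)+A^*b(t)}+\ip{F(t,X_t)}{b(t)}\big)dt+\ip{B^*(t,X_t)b(t)}{dW_t}.
\end{equation}
Equation \eqref{eq:bw} has a unique square integrable solution, and $Y_t=u(t,X_t)$ with $u$ Lipschitz in $x$, uniformly in $t$.

Moreover, $Z_t=\zeta(t,X_t)$ for a Borel map $\zeta$. Indeed, by uniqueness and the Markov property, $\varepsilon^{-1}\E[\int_t^{t+\varepsilon}Z_sds\mid\mathcal F_t]$ is a function of $X_t$. It tends to $Z_t$ in $L^2$ for almost every $t$.

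We put
\[
\bar x_t=\E X_t,\qquad \tau_d=\sup_{t\le T}\|P_d^\perp(X_t-\bar x_t)\|_2^2 .
\]
Since $X$ is continuous in $L^2$, $\tau_d\to0$.

\subsection{Three sufficient conditions}

The first condition concerns the basis. The other two concern only the forward equation.

\begin{itemize}
\item[(Co)] The space $\D(A^*)\cap\bigcup_dE_d$ is a core of $A^*$.
\item[(St)] For a.e.\ $t$ we have $X_t-\bar x_t\in L^2(\Omega;\D(A))$, and $\int_0^T\|A(X_t-\bar x_t)\|_2\,dt<\infty$.
\item[(KV)] The maps $F(t,\cdot)$ and $S(s)B(t,\cdot)$, $s>0$, are of class $\mathcal G^1$, the latter with Hilbert--Schmidt values. There is $\kappa\in L^2(0,T)$ such that, for a.e.\ $t$, all $a\in\D(A^*)$ and all Lipschitz $g\in\mathcal G^1(H;\R)$,
\[
\big|\Cov\big(\ip{X_t}{A^*a},g(X_t)\big)\big|\le\kappa(t)\|a\|\Big(\|g(X_t)\|_2^2+\|B^*(t,X_t)\nabla g(X_t)\|_2^2\Big)^{1/2}.
\]
\end{itemize}

The hypotheses of \cite{Castro} imply (St). There $X_0=x$, and $\|AS(s)F\|$ and $\|AS(s)B\|_{\HS}^2$ have integrable majorants in $s$, so that $\sup_t\|A(X_t-S(t)x)\|_2<\infty$.

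The differentiability in (KV) is there so that we can apply the following case of \cite[Sections 5 and 6]{FT}.

\begin{lemma}[Fuhrman and Tessitore]\label{lem:FT}
Let $F,B$ be differentiable as in (KV). Let $g\in\mathcal G^1(H;\R)$ be Lipschitz, and let $f(s,x)$ be affine in $x$ with bounded Borel coefficients. For $r\le T$, the solution of
\[
y_s=g(X_r)+\int_s^rf(s',X_{s'})\,ds'-\int_s^r\ip{z_{s'}}{dW_{s'}}
\]
is $y_s=v(s,X_s)$, $z_s=B^*(s,X_s)\nabla v(s,X_s)$, where each $v(s,\cdot)$ is Lipschitz and of class $\mathcal G^1$.
\end{lemma}

The next result covers $\partial_tX=\partial_\xi^2X+f(X)+\dot W$ on $(0,\pi)$, with space-time white noise, Dirichlet or Neumann conditions, and $f'$ bounded and continuous.

\begin{prop}\label{prop:white}
Under Assumptions \ref{ass}, let $U=H$, $B=I$, $A=A^*\le0$, $X_0=x\in H$ and $F(t,\cdot)\in\mathcal G^1$. Then (KV) holds.
\end{prop}

\begin{proof}
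Write $X_t=S(t)x+V_t+O_t$, where $V$ is the convolution of the drift and $O$ is the stochastic convolution. By the spectral theorem and Young's convolution inequality, $\int_0^T\|AV_t\|^2dt\le\int_0^T\|F(t,X_t)\|^2dt$. The contribution of $V_t$ to the covariance is at most $\|AV_t\|_2\|a\|\|g(X_t)\|_2$.

Next, $\ip{O_t}{Aa}=\int_0^t\ip{k_s}{dW_s}$ with $k_s=S(t-s)Aa$. Let $X^\varepsilon$ be the solution driven by $W+\varepsilon\int_0^\cdot k_sds$. For $r\le t$ this shift adds $\varepsilon y^0_r$ to $O_r$, where
\[
y_r^0=\int_0^rS(t+r-2s)Aa\,ds=\tfrac12\big(S(t+r)-S(t-r)\big)a,\qquad\|y_r^0\|\le\|a\|.
\]
By Gronwall's lemma, $(X_t^\varepsilon-X_t)/\varepsilon$ is bounded by $e^{KT}\|a\|$ and converges pathwise to $y_t$, where $y_r=y_r^0+\int_0^rS(r-s)\nabla F(s,X_s)y_s\,ds$. Differentiating the Cameron--Martin formula at $\varepsilon=0$ gives
\[
\big|\E[\ip{O_t}{Aa}g(X_t)]\big|=\big|\E\ip{\nabla g(X_t)}{y_t}\big|\le e^{KT}\|a\|\|\nabla g(X_t)\|_2 .
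\]
Thus $\kappa(t)=\|AV_t\|_2+e^{KT}$ works.
\end{proof}

\subsection{Gaussian models}

\begin{assumptions}\label{ass:G}
In addition to Assumptions \ref{ass}, $F=0$, $B$ is constant, and one of the following holds.
\begin{itemize}
\item[(I)] The law of $X_0$ is an invariant measure $\mathcal N(0,\Sigma)$, with $\Sigma$ injective.
\item[(II)] $X_0=0$, and $S$ is a unitary group commuting with $\Sigma:=BB^*$, which is injective and of trace class.
\end{itemize}
\end{assumptions}

Then $X_t\sim\mathcal N(0,c_t\Sigma)$, with $c_t=1$ in case (I) and $c_t=t$ in case (II). Define
\[
(a,b)_\Sigma=\ip{\Sigma a}{b},\qquad
|b|_*^2=\begin{cases}|b|_\Sigma^2+\frac12\|B^*b\|^2&\text{in case (I)},\\ |b|_\Sigma^2=\|B^*b\|^2&\text{in case (II)}.\end{cases}
\]
Let $H_\Sigma$ and $H_*$ be the completions of $H$ in these norms. We have $|b|_\Sigma\le|b|_*\le C\|b\|$. The identity $\Sigma=S(t)\Sigma S^*(t)+\int_0^tS(s)BB^*S^*(s)ds$ holds in case (I), and $\Sigma=S(t)\Sigma S^*(t)$ holds in case (II). Hence $S^*(t)$ extends to a contraction of $H_\Sigma$. Differentiating at $t=0$ shows that the form $\mathfrak a(a,b)=(a-A^*a,b)_\Sigma$ satisfies
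\begin{equation}\label{eq:coercive}
\mathfrak a(a,a)=|a|_*^2,\qquad a\in\D(A^*).
\end{equation}
We consider the following condition.
\begin{itemize}
\item[(G)] There is $C$ such that $|\ip{\Sigma A^*a}{b}|\le C\|a\|\,|b|_*$ for all $a\in\D(A^*)$ and $b\in H$.
\end{itemize}
Equivalently, $\Sigma H\subset\D(A)$ and $\|A\Sigma b\|\le C|b|_*$.

\begin{lemma}\label{lem:GKV}
Under Assumptions \ref{ass:G}, (G) implies (KV).
\end{lemma}

\begin{proof}
Put $b=\E\nabla g(X_t)$. Gaussian integration by parts gives $\Cov(\ip{X_t}{v},g(X_t))=c_t(v,b)_\Sigma$ for all $v\in H$. The choice $v=b$ yields $c_t^{1/2}|b|_\Sigma\le\|g(X_t)\|_2$. Jensen's inequality yields $\|B^*b\|\le\|B^*\nabla g(X_t)\|_2$. Now take $v=A^*a$ and use (G).
\end{proof}

\section{The Numerical Scheme}\label{sec:scheme}

\subsection{Runs and reliable bases}

We train on exact samples of $X$ at the grid points. Call a pair $(y,z)$ of maps from $H$ to $\R$ and $U_m$ \emph{admissible} at time $t_i$ if both are functions of $P_dx$ and are square integrable under the law of $X_{t_i}$. Given $\hat u_{i+1}$, the loss of \cite{Castro} is
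\[
L_i(y,z)=\big\|\hat u_{i+1}(X_{t_{i+1}})-y(X_{t_i})-\ip{z(X_{t_i})}{\Delta W_i}+h\psi\big(t_i,X_{t_i},y(X_{t_i}),z(X_{t_i})\big)\big\|_2^2 .
\]
A \emph{run} starts from $\hat u_N=\phi$ and chooses an admissible pair $(\hat u_i,\hat z_i)$ for $i=N-1,\dots,0$. Its excess losses and its error are
\begin{gather*}
\eta_i=L_i(\hat u_i,\hat z_i)-\inf_{(y,z)\text{ admissible}}L_i(y,z),\\
\Err=\max_{i<N}\|Y_{t_i}-\hat u_i(X_{t_i})\|_2^2+\sum_{i<N}\inti\|Z_s-\hat z_i(X_{t_i})\|_2^2\,ds .
\end{gather*}
ReLU DeepOnets with encoding dimension $d$ and decoding dimension $m$ are dense among admissible pairs, by \cite[Section 5]{Castro} applied on $\R^d$. Since $L_i$ is continuous, $\eta_i$ can be made arbitrarily small by widening the networks with $d$ and $m$ fixed. The $\eta_i$ therefore measure finite width and imperfect optimization, and contain no truncation error.

\begin{definition}
The basis $(e_k)$ is \textbf{reliable} for \eqref{eq:fw} if the following holds for all $\phi,\psi$ as in Assumptions \ref{ass}. Along every sequence of runs with $N,d,m\to\infty$ and $N\sum_i\eta_i\to0$, we have $\Err\to0$.
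\end{definition}

Let $\overline Z_i=h^{-1}\E[\inti Z_sds\mid\mathcal F_{t_i}]$. Our bound uses the quantities
\begin{align*}
\rho(h)&=h+\sum_{i<N}\inti\big(\|X_s-X_{t_i}\|_2^2+\|Y_s-Y_{t_i}\|_2^2+\|Z_s-\overline Z_i\|_2^2\big)ds,\\
\delta_m&=\int_0^T\|(I-\Pi_m)Z_s\|_2^2\,ds,\qquad
\omega(r)=\inf_{\zeta'}\Big\{\int_0^T\|Z_s-\zeta'(s,X_s)\|_2^2\,ds+r\operatorname{Lip}_x(\zeta')^2\Big\}.
\end{align*}
The infimum runs over Borel maps $\zeta':[0,T]\times H\to U$ that are uniformly Lipschitz in $x$. None of these quantities depends on $(e_k)$. We have $\rho(h)\to0$ as $h\to0$, because $X,Y$ are continuous in $L^2$ and $Z$ can be approximated by adapted processes with that property. Clearly $\delta_m\to0$. By density of Lipschitz maps, $\omega(r)\to0$ as $r\to0$. If $\zeta$ is uniformly Lipschitz in $x$, then $\omega(r)\le Cr$.

\subsection{The resampled process}

Let $\mathsf k_i(y,dx)$ be the conditional law of $X_{t_i}$ given $P_dX_{t_i}=y$. Take independent uniform variables $\upsilon_0,\dots,\upsilon_{N-1}$, independent of $(X_0,W)$. Set $\Xt_{0-}=X_0$, and for $i=0,\dots,N-1$ proceed as follows.
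\begin{enumerate}
\item Draw $\Xt_{t_i}$ from $\mathsf k_i(P_d\Xt_{t_i-},\cdot)$, as a Borel function of $(P_d\Xt_{t_i-},\upsilon_i)$.
\item Solve \eqref{eq:fw} from $\Xt_{t_i}$ with the original noise $W$. This defines $\Xt$ on $[t_i,t_{i+1})$, with left limit $\Xt_{t_{i+1}-}$.
\end{enumerate}
Finally set $\Xt_T=\Xt_{T-}$. We write
\[
J_i=\Xt_{t_i}-\Xt_{t_i-},\qquad \Rs_{d,N}=\sup_{t\le T}\|\Xt_t-X_t\|_2^2 .
\]
The process $\Xt$ is adapted to $\widetilde{\mathcal F}_t=\mathcal F_t\vee\sigma(\upsilon_j:t_j\le t)$, for which $W$ is still a Wiener process. The information available just before the $i$-th draw is $\mathcal H_i=\mathcal F_{t_i}\vee\sigma(\upsilon_j:j<i)$, and we put $\E_i=\E[\,\cdot\mid\mathcal H_i]$. By the \emph{$i$-th block} we mean $(\Xt_s,W_s-W_{t_i})_{t_i\le s<t_{i+1}}$.

\begin{lemma}\label{lem:res}
\begin{itemize}
\item[(i)] The $i$-th block has the same law as $(X_s,W_s-W_{t_i})_{t_i\le s<t_{i+1}}$.
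\item[(ii)] $P_dJ_i=0$ and $\E J_i=0$.
\item[(iii)] If $\Gamma$ is an integrable function of the blocks with index at least $i$, then $\E_i\Gamma$ is a function of $P_d\Xt_{t_i}$.
\item[(iv)] With $D_t=\sum_{i<N,\,t_i\le t}S(t-t_i)J_i$,
\begin{equation}\label{eq:mild}
\Xt_t=S(t)X_0+\int_0^tS(t-s)F(s,\Xt_s)\,ds+\int_0^tS(t-s)B(s,\Xt_s)\,dW_s+D_t .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\Xt_{t_i-}$ has the law of $X_{t_i}$. By the definition of $\mathsf k_i$, the variable $\Xt_{t_i}$ has that law too, and its projection on $E_d$ is unchanged. It is independent of the later increments of $W$. Uniqueness in law and induction give (i) and (ii). The blocks with index at least $i$ are functions of $P_d\Xt_{t_i-}$ and of variables independent of $\mathcal H_i$, which gives (iii). Concatenating the mild formulas on the blocks gives (iv).
\end{proof}

\section{Convergence of the Resampled Process}\label{sec:conv}

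\subsection{Direct estimates}

\begin{lemma}\label{lem:direct}
We have $\Rs_{d,N}\le C\sup_t\|D_t\|_2^2$ and $\Rs_{d,N}\le CN\tau_d$. If $S^*(t)E_d\subset E_d$ for all $t$, then $\Rs_{d,N}\le C\tau_d$.
\end{lemma}

\begin{proof}
Subtracting the mild equation of $X$ from \eqref{eq:mild} gives
\begin{equation}\label{eq:gron}
\|\Xt_t-X_t-D_t\|_2^2\le C\int_0^t(t-s)^{-2\gamma}\|\Xt_s-X_s\|_2^2\,ds .
\end{equation}
The singular Gronwall lemma proves the first claim.

Let $\mu_i$ be the mean of $\mathsf k_i(P_d\Xt_{t_i},\cdot)$. Write $J_i=\alpha_i-\alpha_i'$, with $\alpha_i=\Xt_{t_i}-\mu_i$ and $\alpha_i'=\Xt_{t_i-}-\mu_i$. Both have the law of $X_{t_i}-\E[X_{t_i}\mid P_dX_{t_i}]$, so their squared norms in $L^2$ are at most $\tau_d$. Let $i<j$. The vectors $\alpha_i,\alpha_j$ are uncorrelated, because $\E_j\alpha_j=0$ and $\alpha_i$ is $\mathcal H_j$-measurable. The vectors $\alpha_i',\alpha_j'$ are also uncorrelated. Indeed, $\E_i\alpha_j'$ is a function of $P_d\Xt_{t_i-}$ by Lemma \ref{lem:res}, while $\alpha_i'$ is $\mathcal H_i$-measurable and has mean zero given $P_d\Xt_{t_i-}$. Hence $\|D_t\|_2^2\le CN\tau_d$.

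If $E_d$ is invariant under $S^*$, then $P_dS(t)P_d^\perp=0$, and so $P_dD_t=0$. Thus $\|P_d(\Xt_t-X_t)\|_2^2$ is bounded by the right side of \eqref{eq:gron}. Equality of the marginal laws gives $\|P_d^\perp(\Xt_t-X_t)\|_2^2\le4\tau_d$. We conclude again by Gronwall's lemma.
\end{proof}

\begin{lemma}\label{lem:tight}
We have $\sup_{t,d,N}\|D_t\|_2<\infty$, and $\sup_{t,d,N}\|P_k^\perp D_t\|_2\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Solve \eqref{eq:mild} for $D_t$, and use that $\Xt_s$ has the law of $X_s$. The first claim follows from linear growth. For $\varepsilon\in(0,T)$, splitting the stochastic integral at $(t-\varepsilon)^+$ gives
\begin{align*}
\|P_k^\perp D_t\|_2\le{}&\|P_k^\perp X_t\|_2+\|P_k^\perp S(t)X_0\|_2+\int_0^T\Big\|\sup_{r\le T}\|P_k^\perp S(r)F(s,X_s)\|\Big\|_2ds\\
&+C\varepsilon^{1/2-\gamma}+\Big(\int_0^T\E\sup_{r\le T}\|P_k^\perp S(r)S(\varepsilon)B(s,X_s)\|_{\HS}^2\,ds\Big)^{1/2}.
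\end{align*}
The right side does not involve $d$ or $N$. Now $P_k^\perp\to0$ uniformly on compact subsets of $H$, of $L^2(\Omega;H)$, and of the Hilbert--Schmidt operators. By dominated convergence, all terms except $C\varepsilon^{1/2-\gamma}$ tend to zero uniformly in $t$. Let $\varepsilon\to0$.
\end{proof}

\subsection{An estimate that survives resampling}

For $b\in C([0,t];\D(A^*))$ set
\[
I_t(b)=\int_0^t\ip{\Xt_s-\bar x_s}{A^*b(s)}\,ds .
\]
The next bound does not involve $A^*b$, and it is uniform in $d$ and $N$.

\begin{lemma}\label{lem:KV}
Under (St) or (KV), $\|I_t(b)\|_2\le C\sup_{s\le t}\|b(s)\|$.
\end{lemma}

\begin{proof}
Under (St) this follows from Minkowski's inequality and Lemma \ref{lem:res}(i). Assume (KV). For $s\le t$ put
\[
f(s,x)=\ip{x-\bar x_s}{A^*b(s)},\qquad\beta_s=\kappa(s)\|b(s)\|,
\]
and extend both by zero to $(t,T]$.

Set $g_N=0$. Given $g_{i+1}$, let $(y,z)$ solve on $[t_i,t_{i+1})$ the equation
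\[
y_s=g_{i+1}(X_{t_{i+1}})+\int_s^{t_{i+1}}f(r,X_r)\,dr-\int_s^{t_{i+1}}\ip{z_r}{dW_r}.
\]
By the Markov property, $y_s=v(s,X_s)$ for a function $v$. Define $g_i(x)=\int v(t_i,x')\,\mathsf k_i(P_dx,dx')$, so that $g_i(X_{t_i})=\E[y_{t_i}\mid P_dX_{t_i}]$. Backward induction on the construction of $\Xt$ gives
\[
\E\Big[\int_s^Tf(r,\Xt_r)\,dr\,\Big|\,\widetilde{\mathcal F}_s\Big]=v(s,\Xt_s),\qquad \E_i\int_{t_i}^Tf(r,\Xt_r)\,dr=g_i(\Xt_{t_i-}).
\]
Expanding the square and using equality of the marginal laws, we obtain
\begin{equation}\label{eq:square}
\|I_t(b)\|_2^2=2\int_0^T\E[f(s,X_s)y_s]\,ds .
\end{equation}

Let $\theta_s^2=\|y_s\|_2^2+\|z_s\|_2^2$. We claim that
\begin{equation}\label{eq:dual}
|\E[f(s,X_s)y_s]|\le\beta_s\theta_s\quad\text{for a.e. }s.
\end{equation}
If $g_{i+1}$ is smooth and Lipschitz, this follows on $[t_i,t_{i+1})$ from Lemma \ref{lem:FT} and (KV). Such functions are dense in $L^2$ of the law of $X_{t_{i+1}}$, and $(y,z)$ depends continuously in $L^2$ on its terminal value. This proves \eqref{eq:dual} in general.

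Apply It\^o's formula to $y^2$ on each block and add. At the grid points use $\|g_i(X_{t_i})\|_2\le\|y_{t_i}\|_2$. For every $r<T$ we get
\[
\|y_r\|_2^2+\int_r^T\|z_s\|_2^2\,ds\le2\int_r^T\beta_s\theta_s\,ds\le2\int_0^T\beta_s^2\,ds+\frac12\int_r^T\theta_s^2\,ds .
\]
Gronwall's lemma gives $\int_0^T\theta_s^2ds\le C\int_0^T\beta_s^2ds$. By \eqref{eq:square} and \eqref{eq:dual}, $\|I_t(b)\|_2^2\le C\int_0^T\beta_s^2ds$.
\end{proof}

\begin{prop}\label{prop:conv}
Under any one of (Co), (St) and (KV), $\sup_N\Rs_{d,N}\to0$ as $d\to\infty$.
\end{prop}

\begin{proof}
For $b\in C([0,t];H)$ let $\mathcal J_t(b)=\sum_{i<N,\,t_i\le t}\ip{J_i}{b(t_i)}$. This variable is centered, and it vanishes when $b$ takes values in $E_d$. If $b\in C^1([0,t];\D(A^*))$, summing \eqref{eq:weak} over the blocks gives
\begin{align*}
\mathcal J_t(b)={}&\ip{\Xt_t}{b(t)}-\ip{X_0}{b(0)}-\int_0^t\big(\ip{\Xt_s}{b'(s)+A^*b(s)}+\ip{F(s,\Xt_s)}{b(s)}\big)ds\\
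&-\int_0^t\ip{B^*(s,\Xt_s)b(s)}{dW_s}.
\end{align*}
After centering each term,
\begin{equation}\label{eq:J}
\|\mathcal J_t(b)\|_2\le C\|b\|_{C^1([0,t];H)}+\|I_t(b)\|_2 .
\end{equation}

Fix $a\in\D((A^*)^2)$ and let $b_a(s)=S^*(t-s)a$, so that $\ip{D_t}{a}=\mathcal J_t(b_a)$. The values of $b_a$ and $b_a'$ lie in a compact subset of $\D(A^*)$ that does not depend on $t$.

Under (Co), let $P_d'$ be the orthogonal projection of $\D(A^*)$ onto $E_d\cap\D(A^*)$, for the graph norm. Then $P_d'\to I$ strongly, and \eqref{eq:J} gives
\[
\|\ip{D_t}{a}\|_2=\|\mathcal J_t((I-P_d')b_a)\|_2\le C\|(I-P_d')b_a\|_{C^1([0,t];\D(A^*))}.
\]

Under (St) or (KV), Lemma \ref{lem:KV} turns \eqref{eq:J} into $\|\mathcal J_t(b)\|_2\le C\|b\|_{C^1([0,t];H)}$. This extends to every $b\in C^1([0,t];H)$: apply it to $\lambda(\lambda-A^*)^{-1}b$ and let $\lambda\to\infty$. Therefore
\[
\|\ip{D_t}{a}\|_2=\|\mathcal J_t(P_d^\perp b_a)\|_2\le C\|P_d^\perp b_a\|_{C^1([0,t];H)} .
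\]

In all cases $\sup_{t,N}\|\ip{D_t}{a}\|_2\to0$ as $d\to\infty$. By density and the first part of Lemma \ref{lem:tight}, this holds for every $a\in H$. Since
\[
\|D_t\|_2^2=\sum_{j\le k}\|\ip{D_t}{e_j}\|_2^2+\|P_k^\perp D_t\|_2^2,
\]
the second part of that lemma gives $\sup_{t,N}\|D_t\|_2\to0$. Lemma \ref{lem:direct} finishes the proof.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Convergence with no relation between $N$ and $d$}

\begin{theorem}\label{MT1}
Under Assumptions \ref{ass} there are $C,h_0>0$ such that, in any basis, every run with $h\le h_0$ satisfies
\begin{equation}\label{eq:main}
\Err\le C\Big[\rho(h)+\delta_m+N\sum_{i<N}\eta_i+\Rs_{d,N}+\omega(\Rs_{d,N})\Big].
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $\Rs_{d,N}\le CN\tau_d$ in every basis.
\item[(b)] $\Rs_{d,N}\le C\tau_d$ if $E_d$ is invariant under $S^*$.
\item[(c)] Every basis satisfying (Co) is reliable.
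\item[(d)] Under (St) or (KV), every orthonormal basis of $H$ is reliable.
\end{itemize}
\end{theorem}

\begin{proof}
Given \eqref{eq:main}, statements (a)--(d) follow from Lemma \ref{lem:direct} and Proposition \ref{prop:conv}. To prove \eqref{eq:main} we evaluate the networks along $\Xt$. Put $\Rs=\Rs_{d,N}$ and
\[
\Yt_i=\hat u_i(\Xt_{t_i-}),\qquad\Zt_i=\hat z_i(\Xt_{t_i-}).
\]
These variables are $\mathcal H_i$-measurable, and they do not change if $t_i-$ is replaced by $t_i$.

\medskip

\textbf{Step 1: Near minimizers.} Fix $i<N$, and identify admissible pairs with square integrable functions of $P_d\Xt_{t_i}$. Let $\psi_i(y,z)=\psi(t_i,\Xt_{t_i},y,z)$ and $\psi_i^\circ=\psi_i-\E_i\psi_i$. By Lemma \ref{lem:res}(i),
\[
L_i(y,z)=\|\Yt_{i+1}-y-\ip{z}{\Delta W_i}+h\psi_i(y,z)\|_2^2 .
\]
Split $L^2(\Omega)$ into three orthogonal subspaces,
\[
\mathcal S_0=L^2(\mathcal H_i),\qquad\mathcal S_1=\{\ip{z}{\Delta W_i}:z\in L^2(\mathcal H_i;U_m)\},\qquad\mathcal S_2=(\mathcal S_0\oplus\mathcal S_1)^\perp .
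\]
Accordingly,
\[
\Yt_{i+1}=\E_i\Yt_{i+1}+\ip{Z_i^*}{\Delta W_i}+\chi_i,\qquad Z_i^*=h^{-1}\E_i[\Yt_{i+1}\Pi_m\Delta W_i],\qquad\chi_i\in\mathcal S_2 .
\]
The variable $\psi_i^\circ(y,z)$ lies in $\mathcal S_2$, since it is $\widetilde{\mathcal F}_{t_i}$-measurable and $\E_i\psi_i^\circ(y,z)=0$. Hence
\begin{equation}\label{eq:loss}
L_i(y,z)=\|\E_i\Yt_{i+1}-y+h\E_i\psi_i(y,z)\|_2^2+h\|z-Z_i^*\|_2^2+\|\chi_i+h\psi_i^\circ(y,z)\|_2^2 .
\end{equation}

Assume $h\le1$ and $hK\le\frac12$. By Lemma \ref{lem:res}(iii) and the contraction principle, there is $Y_i^*$ such that $(Y_i^*,Z_i^*)$ is admissible and annihilates the first two terms of \eqref{eq:loss}. Define
\begin{gather*}
r_i=\E_i\Yt_{i+1}-\Yt_i+h\E_i\psi_i(\Yt_i,\Zt_i),\qquad n_i=\chi_i+h\psi_i^\circ(\Yt_i,\Zt_i),\\
\sigma_i^2=\|r_i\|_2^2+h\|\Zt_i-Z_i^*\|_2^2 .
\end{gather*}
The Lipschitz property gives $\|\Yt_i-Y_i^*\|_2\le2\|r_i\|_2+\|\Zt_i-Z_i^*\|_2$. It follows that
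\[
h\|\psi_i^\circ(\Yt_i,\Zt_i)-\psi_i^\circ(Y_i^*,Z_i^*)\|_2\le Ch^{1/2}\sigma_i .
\]
The inequality $L_i(\Yt_i,\Zt_i)\le\eta_i+L_i(Y_i^*,Z_i^*)$ now yields $\sigma_i^2+\|n_i\|_2^2\le\eta_i+(\|n_i\|_2+Ch^{1/2}\sigma_i)^2$. For small $h$ we conclude that
\begin{equation}\label{eq:sigma}
\sigma_i^2\le C\big(\eta_i+h\|n_i\|_2^2\big).
\end{equation}

\medskip

\textbf{Step 2: Comparison with $(Y,Z)$.} By the definitions above,
\[
\Yt_{i+1}=\Yt_i-h\psi_i(\Yt_i,\Zt_i)+\ip{Z_i^*}{\Delta W_i}+n_i+r_i .
\]
Set $\epsilon_i=Y_{t_i}-\Yt_i$ and
\[
\nu_i=\inti\ip{Z_s-\Pi_m\overline Z_i}{dW_s},\qquad\Psi_i=\inti\big[\psi(s,X_s,Y_s,Z_s)-\psi_i(\Yt_i,\Zt_i)\big]ds .
\]
The $\upsilon_j$ are independent of $\mathcal F_T$, so $\E_i\inti Z_sds=h\overline Z_i$ and $\nu_i\in\mathcal S_2$. Subtracting from \eqref{eq:bw} gives the orthogonal decomposition
\[
\epsilon_{i+1}+\Psi_i=(\epsilon_i-r_i)+\ip{\Pi_m\overline Z_i-Z_i^*}{\Delta W_i}+(\nu_i-n_i).
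\]
With $G_i=h\|\Pi_m\overline Z_i-Z_i^*\|_2^2+\|\nu_i-n_i\|_2^2$, we obtain
\begin{equation}\label{eq:pyth}
\|\epsilon_i-r_i\|_2^2+G_i=\|\epsilon_{i+1}+\Psi_i\|_2^2 .
\end{equation}
Put
\[
\vartheta_i=h^2+h\Rs+\inti\big(\|X_s-X_{t_i}\|_2^2+\|Y_s-Y_{t_i}\|_2^2+\|Z_s-\Pi_m\overline Z_i\|_2^2\big)ds,
\]
so that $\sum_i\vartheta_i\le C(\rho(h)+\delta_m+\Rs)$. Since $\|\nu_i\|_2^2\le\vartheta_i$, estimate \eqref{eq:sigma} gives $\sigma_i^2\le C(\eta_i+hG_i+h\vartheta_i)$. Consequently,
\begin{equation}\label{eq:Z}
\inti\|Z_s-\Zt_i\|_2^2\,ds\le3(\vartheta_i+G_i+\sigma_i^2)\le C(\vartheta_i+G_i+\eta_i),
\end{equation}
and then $\|\Psi_i\|_2^2\le Ch(\vartheta_i+h\|\epsilon_i\|_2^2+G_i+\eta_i)$. For $0<\lambda\le1/h$, Young's inequality in \eqref{eq:pyth} gives
\begin{align*}
(1-\lambda h)\|\epsilon_i\|_2^2+G_i&\le(1+\lambda h)\|\epsilon_{i+1}\|_2^2+\frac{\sigma_i^2+2\|\Psi_i\|_2^2}{\lambda h}\\
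&\le(1+\lambda h)\|\epsilon_{i+1}\|_2^2+\frac{C_1}{\lambda}\Big(G_i+\vartheta_i+h\|\epsilon_i\|_2^2+\frac{\eta_i}{h}\Big),
\end{align*}
where $C_1$ does not depend on $\lambda$. Take $\lambda=2C_1$ and then $h$ small. Since $\|\epsilon_N\|_2^2\le K^2\Rs$, the discrete Gronwall lemma and \eqref{eq:Z} give
\begin{equation}\label{eq:tilde}
\max_i\|\epsilon_i\|_2^2+\sum_{i<N}\inti\|Z_s-\Zt_i\|_2^2\,ds\le C\Big[\rho(h)+\delta_m+N\sum_{i<N}\eta_i+\Rs\Big].
\end{equation}

\medskip

\textbf{Step 3: Return to $X$.} By Lemma \ref{lem:res}(i), for $i<N$ and a.e.\ $s\in[t_i,t_{i+1})$,
\begin{align*}
\|Y_{t_i}-\hat u_i(X_{t_i})\|_2&=\|u(t_i,\Xt_{t_i})-\Yt_i\|_2\le C\Rs^{1/2}+\|\epsilon_i\|_2,\\
\|Z_s-\hat z_i(X_{t_i})\|_2&=\|\zeta(s,\Xt_s)-\Zt_i\|_2\le\|\zeta(s,\Xt_s)-\zeta(s,X_s)\|_2+\|Z_s-\Zt_i\|_2 .
\end{align*}
For any $\zeta'$ in the definition of $\omega$, equality of the marginal laws gives
\[
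\|\zeta(s,\Xt_s)-\zeta(s,X_s)\|_2\le2\|Z_s-\zeta'(s,X_s)\|_2+\operatorname{Lip}_x(\zeta')\Rs^{1/2}.
\]
The time integral of the square of the left side is therefore at most $C\omega(\Rs)$. Together with \eqref{eq:tilde}, this proves \eqref{eq:main}.
\end{proof}

\subsection{The condition is necessary in the Gaussian models}

\begin{theorem}\label{MT2}
Under Assumptions \ref{ass:G}, the following are equivalent.
\begin{itemize}
\item[(i)] Every orthonormal basis of $H$ is reliable.
\item[(ii)] Every orthonormal basis of $H$ contained in $\D(A^*)$ is reliable.
\item[(iii)] Condition (G) holds.
\item[(iv)] Condition (KV) holds.
\end{itemize}
If they fail, there is a basis in which convergence fails for $\psi=0$, a linear $\phi$, and runs with all $\eta_i=0$.
\end{theorem}

We first compute these runs. Let $\psi=0$ and $\phi=\ip{\cdot}{p}$ with $p\in H$. Then $Y_t=\ip{X_t}{S^*(T-t)p}$ and $Z_t=B^*S^*(T-t)p$. Let $\pi_d$ be the orthogonal projection of $H_\Sigma$ onto $E_d$.

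\begin{lemma}\label{lem:linear}
Put $a_N=p$ and $a_i=\pi_dS^*(h)a_{i+1}$. Then
\[
\hat u_i=\ip{\cdot}{a_i},\qquad\hat z_i=\frac1h\int_0^h\Pi_mB^*S^*(s)a_{i+1}\,ds
\]
is a run made of ReLU DeepOnets, with all $\eta_i=0$.

Suppose that $\pi_dS^*(h)|_{E_d}=I+hA_d+o(h)$ as $h\to0$, and put $a^d(s)=e^{sA_d}\pi_dp$. Then $\max_{i<N}\|a_i-a^d(T-t_i)\|\to0$ as $N\to\infty$. If the basis is reliable, then, as $d\to\infty$ through values for which $A_d$ exists,
\begin{equation}\label{eq:star}
\sup_{s\le T/2}|a^d(s)-S^*(s)p|_\Sigma^2+\int_0^{T/2}|a^d(s)-S^*(s)p|_*^2\,ds\to0 .
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\ip{X_{t_{i+1}}}{a_{i+1}}=\ip{X_{t_i}}{S^*(h)a_{i+1}}+\inti\ip{B^*S^*(t_{i+1}-s)a_{i+1}}{dW_s}.
\]
Gaussian conditioning gives $\E[\ip{X_{t_i}}{b}\mid P_dX_{t_i}]=\ip{X_{t_i}}{\pi_db}$. This identifies the minimizer of $L_i$. Affine maps are ReLU networks, so the first claim follows. The limit of the $a_i$ is Euler's product formula in the finite dimensional space $E_d$. It gives
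\[
\lim_{m\to\infty}\lim_{N\to\infty}\Err=\sup_{s\le T}c_{T-s}|a^d(s)-S^*(s)p|_\Sigma^2+\int_0^T\|B^*(a^d(s)-S^*(s)p)\|^2ds .
\]
In a reliable basis this must tend to zero with $d$, as one sees by choosing $m$ and $N$ large for each $d$. Since $c_{T-s}$ is bounded below for $s\le T/2$, we obtain \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MT2}]
Lemma \ref{lem:GKV} and Theorem \ref{MT1} give (iii)$\Rightarrow$(iv)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Assume that (G) fails. We construct a basis in $\D(A^*)$ in which, infinitely often, adding one vector changes the output by a fixed amount.

\medskip

\textbf{Step 1: A dense subspace annihilated by the form.} Let $\iota:H_*\to H_\Sigma$ be the continuous extension of the identity of $H$. For $a\in\D(A^*)$, the formula $\mathfrak a(a,w)=(a-A^*a,\iota w)_\Sigma$ defines a bounded functional of $w\in H_*$. Since (G) fails and $|(a,b)_\Sigma|\le C\|a\||b|_*$, these functionals are not uniformly bounded over $\|a\|\le1$.

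By the Banach--Steinhaus theorem, there is $w\in H_*$ such that $a\mapsto\mathfrak a(a,w)$ is unbounded for the norm of $H$. In particular $\iota w\ne0$. The kernel of an unbounded linear functional is dense, so
\[
\mathcal V=\{a\in\D(A^*):\mathfrak a(a,w)=0\}
\]
is dense in $H$, and hence in $H_*$.

\medskip

\textbf{Step 2: The basis.} Let $(x_n)\subset\mathcal V$ be dense in $H$. Starting from $V_0'=\{0\}$, put $V_n=V_{n-1}'+\R x_n$ and $V_n'=V_n+\R w_n$, where $w_n\in\mathcal V\setminus V_n$ satisfies
\begin{equation}\label{eq:wn}
|w_n-w|_*\le\frac1n,\qquad|\mathfrak a(b,w_n)|\le\frac{|b|_*}{n}\quad\text{for all }b\in V_n .
\end{equation}
Such a vector exists. Indeed, $\mathcal V\setminus V_n$ is dense in $H_*$, the space $V_n$ is finite dimensional, and for $b\in V_n$,
\[
|\mathfrak a(b,w_n)|=|\mathfrak a(b,w_n-w)|\le|b-A^*b|_\Sigma\,|w_n-w|_* .
\]
Apply the Gram--Schmidt process in $H$ to $x_1,w_1,x_2,w_2,\dots$, omitting dependent vectors. We obtain an orthonormal basis of $H$ contained in $\D(A^*)$, and integers $d_n\to\infty$ with $E_{d_n}=V_n$ and $E_{d_n+1}=V_n'$. Lemma \ref{lem:linear} applies for every $d$, with $A_d=\pi_dA^*|_{E_d}$.

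\medskip

\textbf{Step 3: The terminal condition.} The operator $I-e^{-T/2}S^*(T/2)$ is invertible on $H_\Sigma$. We can therefore choose $p\in H$ such that $g=p-e^{-T/2}S^*(T/2)p$ satisfies $(g,\iota w)_\Sigma\ne0$. Define
\[
f_d=\int_0^{T/2}e^{-s}a^d(s)\,ds\in E_d,\qquad g_d=p-e^{-T/2}a^d(T/2).
\]
Then $(I-A_d)f_d=\pi_dg_d$, that is,
\begin{equation}\label{eq:gal}
\mathfrak a(f_d,b)=(g_d,b)_\Sigma,\qquad b\in E_d .
\end{equation}
Suppose that \eqref{eq:star} holds. Then $f_d$ converges in $H_*$, and $g_d\to g$ in $H_\Sigma$.

\medskip

\textbf{Step 4: The contradiction.} Write $f_{d_n+1}=b_n+\beta_nw_n$ with $b_n\in V_n$ and $\beta_n\in\R$. Testing \eqref{eq:gal} with $w_n$ and using \eqref{eq:coercive} gives
\[
\mathfrak a(b_n,w_n)+\beta_n|w_n|_*^2=(g_{d_n+1},w_n)_\Sigma .
\]
By \eqref{eq:wn}, the first term is at most $C(1+|\beta_n|)/n$ in absolute value. Hence
\[
\beta_n\to\beta:=(g,\iota w)_\Sigma/|w|_*^2\ne0 .
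\]
Let $v_n=f_{d_n+1}-f_{d_n}=b_n'+\beta_nw_n$, where $b_n'=b_n-f_{d_n}\in V_n$ is bounded in $H_*$. Using \eqref{eq:coercive}, and \eqref{eq:gal} for both $d_n$ and $d_n+1$, we find
\[
|v_n|_*^2=\mathfrak a(v_n,v_n)=(g_{d_n+1}-g_{d_n},b_n')_\Sigma+\beta_n\mathfrak a(b_n',w_n)+\beta_n^2|w_n|_*^2\longrightarrow\beta^2|w|_*^2>0 .
\]
This contradicts the convergence of $f_d$. So \eqref{eq:star} fails, and the basis is not reliable.
\end{proof}

In the following examples, $\varphi_k(\xi)=\sqrt{2/\pi}\sin k\xi$.

\begin{example}[Damped wave equation]
Consider the stationary solution of
\[
\partial_t^2v+\partial_tv=\partial_\xi^2v+\sum_k q_k^{1/2}\varphi_k\dot W^k
\]
in $H_0^1(0,\pi)\times L^2(0,\pi)$, where the $W^k$ are independent Brownian motions, $q_k>0$ and $\sum q_k<\infty$. In orthonormal coordinates,
\[
A=\bigoplus_k\begin{pmatrix}0&k\\-k&-1\end{pmatrix},\qquad BB^*=\bigoplus_k\begin{pmatrix}0&0\\0&q_k\end{pmatrix},\qquad\Sigma=\bigoplus_k\frac{q_k}{2}I .
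\]
Thus $|b|_*^2\asymp\sum q_k|b_k|^2$ and $\|A\Sigma b\|^2\asymp\sum k^2q_k^2|b_k|^2$. Every basis is reliable if and only if $\sup_kk^2q_k<\infty$. Condition (St) requires the stronger property $\sum_kk^2q_k<\infty$.
\end{example}

\begin{example}[Heat equation with one Brownian motion]
Let $A$ be the Dirichlet Laplacian on $(0,\pi)$, let $U=\R$, and let $B1=\sum_kk^{-\alpha}\varphi_k$ with $\frac12<\alpha<1$. The stationary covariance has entries $(jk)^{-\alpha}/(j^2+k^2)$. It is injective, by uniqueness of Dirichlet series and the formula
\[
|b|_\Sigma^2=\int_0^\infty\Big(\sum_kk^{-\alpha}\ip{b}{\varphi_k}e^{-k^2s}\Big)^2ds .
\]
For $a=\varphi_k$ and $b=k^\alpha\varphi_k-(2k)^\alpha\varphi_{2k}$ we find
\[
B^*b=0,\qquad|b|_*^2=\frac{9}{40k^2},\qquad|\ip{\Sigma A^*a}{b}|=\frac{3}{10}k^{-\alpha}.
\]
So (G) fails and some basis is unreliable, although $A$ is self-adjoint. With $B=I$ instead, $A\Sigma=-\frac12I$ and every basis is reliable.
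\end{example}

\begin{example}[Unitary groups]
In case (II), the choice $b=A^*a$ shows that (G) is equivalent to $\|B^*A^*a\|\le C\|a\|$. By the closed graph theorem, every basis is reliable if and only if $BU\subset\D(A)$, that is, $AB$ is bounded. The hypotheses of \cite{Castro} require $AB$ to be Hilbert--Schmidt in this case.
\end{example}

\subsection{A wrong limit in the sine basis}

Let $H=U=L^2((0,\pi);\mathbb C)$, regarded as a real Hilbert space, and let $\Lambda=1-\partial_\xi^2$ with Neumann conditions. Consider
\begin{equation}\label{eq:ex}
dX_t=-\ii\Lambda^2X_t\,dt+\Lambda^{-1/2}dW_t,\qquad X_0=0,\qquad\psi=0,\qquad\phi(x)=\ip{x}{\mathbf 1},
\end{equation}
where $\mathbf 1$ is the constant function. This is a model of type (II) with $\Sigma=\Lambda^{-1}$. The solution of \eqref{eq:pde} is the smooth function $u(t,x)=\ip{x}{e^{\ii(T-t)}\mathbf 1}$. We use the basis $e_{2k-1}=\varphi_k$, $e_{2k}=\ii\varphi_k$.

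Write $(a,b)_{\pm1}$ for the complex $L^2$ product of $\Lambda^{\pm1/2}a$ and $\Lambda^{\pm1/2}b$. Then $H_\Sigma$ is a complex Hilbert space for $(\cdot,\cdot)_{-1}$. Let $M\ge1$ be the self-adjoint operator on $H_\Sigma$ associated with the closed form $(\cdot,\cdot)_1$ on the domain $H_0^1(0,\pi)$. The same form on $H^1(0,\pi)$ gives the correct operator $\Lambda^2$. The map $a\mapsto\ip{X_t}{a}\in L^2(\Omega)$ extends by continuity to $H_\Sigma$.

\begin{theorem}\label{MT3}
For \eqref{eq:ex}, take the runs of Lemma \ref{lem:linear} in the sine basis, with $d$ even. Put $Y_t'=\ip{X_t}{e^{\ii(T-t)M}\mathbf 1}$. Then
\[
\lim_{d\to\infty}\lim_{N\to\infty}\max_{i<N}\|\hat u_i(X_{t_i})-Y_{t_i}'\|_2=0,\qquad
\lim_{d\to\infty}\lim_{m\to\infty}\lim_{N\to\infty}\sum_{i<N}L_i(\hat u_i,\hat z_i)=0 .
\]
However, $\|Y_t'-u(t,X_t)\|_2>0$ for all $t$ in a dense open subset of $(0,T)$.
\end{theorem}

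\begin{proof}
\textbf{Step 1: The limit in $N$.} For even $d$, the space $E_d$ is a complex subspace of $H_0^1\subset\D(\Lambda^{1/2})$. For $a,b\in E_d$, the spectral theorem and dominated convergence give
\begin{equation}\label{eq:form}
h^{-1}\big((e^{\ii h\Lambda^2}-I)a,b\big)_{-1}\longrightarrow\ii\,(a,b)_1 .
\end{equation}
Thus Lemma \ref{lem:linear} applies with $A_d=\ii M_d$, where $(M_da,b)_{-1}=(a,b)_1$ on $E_d$.

\medskip

\textbf{Step 2: The limit in $d$.} For $f\in H_\Sigma$, the vector $M_d^{-1}\pi_df$ is the $(\cdot,\cdot)_1$-orthogonal projection of $M^{-1}f$ onto $E_d$. The sines span a dense subspace of $H_0^1$, so $M_d^{-1}\pi_d\to M^{-1}$ strongly. These operators are self-adjoint with spectrum in $[0,1]$. The function $r\mapsto re^{\ii s/r}$, extended by zero at $r=0$, is continuous there. Applying it gives
\[
e^{\ii sM_d}M_d^{-1}\pi_df\longrightarrow e^{\ii sM}M^{-1}f .
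\]
The convergence is uniform in $s\in[0,T]$, because these functions of $s$ are uniformly Lipschitz. Since $M_d^{-1}\pi_df-\pi_dM^{-1}f\to0$ and $M^{-1}$ has dense range, we get $e^{\ii sM_d}\pi_d\to e^{\ii sM}$ strongly, uniformly in $s$. Applied to $\mathbf 1$, this proves the first limit.

If $e^{\ii sM}\mathbf 1=e^{\ii s}\mathbf 1$ on an interval, then the orbit is differentiable, and $\mathbf 1\in\D(M)\subset H_0^1$. This is false. By continuity, the two orbits differ on a dense open set, which proves the last claim.

\medskip

\textbf{Step 3: The loss.} The decomposition in the proof of Lemma \ref{lem:linear} gives
\[
L_i(\hat u_i,\hat z_i)=t_i\,|(I-\pi_d)S^*(h)a_{i+1}|_\Sigma^2+\int_0^h\|B^*S^*(s)a_{i+1}-\hat z_i\|^2ds .
\]
For $i\le N-2$, the vector $a=a_{i+1}$ stays in a bounded subset of $E_d$. The first term is then at most
\[
T|S^*(h)a-a|_\Sigma^2=2T\operatorname{Re}\,(a-S^*(h)a,a)_{-1},
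\]
which is $o(h)$ uniformly in $i$ by \eqref{eq:form}. Adding the term $i=N-1$ and the integrals, we obtain
\[
\lim_{N\to\infty}\sum_{i<N}L_i(\hat u_i,\hat z_i)=T|(I-\pi_d)\mathbf 1|_\Sigma^2+\int_0^T\|(I-\Pi_m)B^*a^d(s)\|^2ds .
\]
Let $m\to\infty$ and then $d\to\infty$.
\end{proof}

By Theorem \ref{MT1}(a), the same runs converge to the true solution when $N,d,m\to\infty$ with $N\tau_d\to0$. The two orders of refinement therefore give different limits. This does not contradict \cite{Castro}, since \eqref{eq:ex} has no strong solution.

\subsection{Comments}

\begin{itemize}
\item For the heat equation on $(0,\pi)$ with a deterministic initial state, any $F,B$ as in Assumptions \ref{ass}, and the eigenbasis, the mild formula gives $\tau_d\le C\sum_{k>d}k^{-2}$. Hence $\Rs_{d,N}\le C/d$ for all $N$. This includes multiplicative white noise with a bounded Lipschitz coefficient. Parts (c) and (d) of Theorem \ref{MT1} give no rate.

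\item The factor $N$ in \eqref{eq:main} still multiplies the excess losses, which arise from finite dimensional problems. We have not estimated the network sizes needed to make them small. We have also assumed exact samples of $X$ and exact expectations in the loss.

\item In case (I), condition (G) follows from the sector condition $|\ip{\Sigma A^*a}{b}|\le C\|B^*a\|\|B^*b\|$, which governs analyticity of the Ornstein--Uhlenbeck semigroup \cite{GvN}. The damped wave equation shows that (G) is strictly weaker.

\item We have proved the necessity of (KV) only under Assumptions \ref{ass:G}. The proof uses that Gaussian conditional expectations are linear. A necessary and sufficient condition for nonlinear forward equations remains open.
\end{itemize}

\end{document}
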